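# On Pseudorandom Functions in Depth Three Circuits and Narrow Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study four classes that lie just beyond the known query learning algorithms: depth three AND/OR circuits, $mod_2$-$mod_3$-$mod_2$ circuits, width three branching programs, and width four permutation branching programs. Let $N$ be the number of variables and let $\epsilon>0$ be any constant. Without any assumption we prove the following.

1. There are lossless expanders with $2^N$ hyperedges on which every output of Goldreich's generator, for every predicate, is the truth table of a function of size $2^{N^{1/2+\epsilon}}$ in all four classes. Expansion holds for sets of up to $2^{N^\delta}$ hyperedges, where $\delta>0$ depends on $\epsilon$.
2. Each class contains a $2^{N^\delta}$-wise independent family of functions of that size. Hence no $AC^0$-natural proof gives a lower bound of $2^{N^{1/2+\epsilon}}$. For depth three AND/OR circuits the constant $1/2$ is optimal.

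Assuming that Goldreich's generator, with some predicate, is secure on all expanders in a specified range of parameters, we prove the following.

1. If expansion as in item 1 suffices for security, then no natural proof gives a lower bound of $2^{N^{1/2+\epsilon}}$. Moreover, learning targets of size $s$ with membership queries under the uniform distribution takes time $s^{(\log s)^{1-\epsilon}}$. For depth three AND/OR circuits this nearly matches the known upper bound.
2. If security is assumed only when sets of up to $n^{0.99}$ hyperedges expand, where $n$ is the seed length, the two bounds become $2^{N^{2/3+\epsilon}}$ and $s^{(\log s)^{1/2-\epsilon}}$.

**Keywords:** Branching programs. Depth three circuits. Membership queries. Natural proofs. Lossless expanders.

## 1 Introduction

Bergadano, Bshouty, Tamon and Varricchio [BBTV97] gave polynomial time query algorithms for several kinds of narrow branching programs and shallow circuits. Under the uniform distribution they learn monotone width two programs, which include DNF formulae. In the exact model they learn permutation programs over $S_3$ and $A_4$, and depth two modular circuits with a prime modulus at the top. The cryptographic obstacle they point to appears at width five [B89, AK95]. The next classes are width three programs, permutation programs over $S_4$, and circuits of depth three. This paper asks how much pseudorandomness these classes contain.

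For depth three AND/OR circuits there is a precise target. The classical lower bound is $2^{\Omega(\sqrt N)}$ [H86], and its proof is natural in the sense of Razborov and Rudich [RR97]. A recent preprint obtains $2^{\omega(\sqrt N)}$ [O26]. Circuits of size $s$ can be learned to constant error, with membership queries under the uniform distribution, in time $s^{O(\log s\log\log s)}$ [T17, KM93]. A pseudorandom truth table of circuit size about $2^{\sqrt N}$ would show that neither natural lower bounds nor learning algorithms can go much further.

Several earlier works approach this question. Kharitonov [Kh93] proved hardness of learning with queries for a sufficiently large constant depth. Applebaum and Raykov [AR16] and Daniely and Vardi [DV21] reached depth three, for learners that see only random examples. By Valiant's depth reduction [V77], exponentially secure pseudorandom functions of linear size and logarithmic depth would have depth three size $2^{O(N/\log\log N)}$. Boneh *et al.* [BIPSW18] proposed a depth three candidate with modular gates and conjectured that it is exponentially secure. Loff *et al.* [LSTU26] proved an unconditional barrier for $AC^0$-natural proofs, and asked whether depth three circuits of size $2^{O(\sqrt N)}$ can fool $AC^0$ distinguishers.

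We show unconditionally that size $2^{N^{1/2+\epsilon}}$ suffices to fool $AC^0$. This answers the last question up to a factor $N^\epsilon$ in the exponent. Under an assumption on Goldreich's generator [Go00], the same construction fools general circuits. All the results carry over to width three programs and to $S_4$. The table lists them; the assumptions E1, E2 and E3 are stated in section 2.2, in increasing order of strength.

| Assumption | Proofs ruled out | Size bound out of reach | Learning time ruled out |
|---|---|---|---|
| none | $AC^0$-natural | $2^{N^{1/2+\epsilon}}$ | no claim |
| E1 | natural | $2^{N^{3/4+\epsilon}}$ | $s^{(\log s)^{1/3-\epsilon}}$ |
| E2 | natural | $2^{N^{2/3+\epsilon}}$ | $s^{(\log s)^{1/2-\epsilon}}$ |
| E3 | natural | $2^{N^{1/2+\epsilon}}$ | $s^{(\log s)^{1-\epsilon}}$ |

The plan of reading the output of Goldreich's generator as a truth table comes from [AR16] and from Oliveira, Santhanam and Tell [OST19]. The latter showed that expanders with very simple neighbor functions would put the generator in conflict with natural proofs. Our contribution is the construction of suitable expanders. We split the cube into cells that are easy to recognize, and within a cell we compute each neighbor by a shallow decision tree. The trees are built in rounds, and the bits obtained so far select the sparse linear map used in the next round.

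Some ingredients are familiar. We use low density parity checks [Ga62], sparse parities tuned to a Hamming distance [KOR00], and ball growing [Aw85]. Using earlier output as a seed resembles block source extraction [NZ96]. The passage from expansion to independence is due to Siegel [Si04].

Section 2 contains definitions and assumptions. Section 3 gives the main construction, and section 4 gives a second one in which much larger sets expand. Section 5 converts both into circuits and branching programs. Section 6 derives the consequences for natural proofs and learning.

## 2 Preliminaries

We identify $\{0,1\}^N$ with $GF(2)^N$. Distance and diameter refer to the Hamming metric. We write $\log$ for the logarithm to base two and $[K]$ for $\{1,\ldots,K\}$. Throughout, $Q=\lceil\sqrt N\rceil$, and $N$ is large in terms of any fixed constants.

### 2.1 Circuits, branching programs and decision trees

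A $mod_p$ gate outputs 1 if the sum of its inputs is not divisible by $p$, and 0 otherwise. Constant and repeated inputs are allowed. Layers are listed from the top, and the size of a circuit is its number of wires.

A width $w$ branching program is a sequence of instructions acting on $w$ states. Each instruction reads one variable and, according to its value, applies one of two maps on the states. There is a fixed start state, and the final state determines the output. The size is the number of instructions. If $w=4$ and all maps are permutations, the program is an $S_4$-PBP.

By *the four classes* we mean depth three AND/OR circuits over literals, $mod_2$-$mod_3$-$mod_2$ circuits, width three programs, and $S_4$-PBPs. We reach them through one intermediate class.

**Definition 1** (two-level decision trees) *A Boolean function is in $\mathcal D_L$ if it is computed by a decision tree of depth at most $L$ whose internal nodes are labeled with ordinary decision trees of depth at most $L$.*

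The class $\mathcal D_L$ is closed under negation and under fixing variables.

### 2.2 Hypergraphs and Goldreich's generator

An $(m,n,K)$-hypergraph has $n$ vertices and a list of $m$ edges, each an ordered $K$-tuple of distinct vertices. It is *$(r,c)$-expanding* if any $u\le r$ edges cover at least $cKu$ vertices. We call $r$ the *radius*.

We always take $m=2^N$ and index the edges by $y\in\{0,1\}^N$. Let $G_i(y)$ be the $i$-th vertex of edge $y$. For a predicate $P:\{0,1\}^K\to\{0,1\}$ and a seed $z\in\{0,1\}^n$, put

$$f_{G,P,z}(y)=P(z_{G_1(y)},\ldots,z_{G_K(y)}).$$

Goldreich's generator maps $z$ to the truth table of $f_{G,P,z}$.

**Definition 2** (addressable hypergraph) *The hypergraph $G$ is $L$-addressable if there are at most $L-K$ Boolean functions of $y$, called cell bits, with the following properties. Each cell bit has a decision tree of depth at most $L$. On each cell, meaning a set obtained by fixing all cell bits, each $G_i$ agrees with a vertex-valued decision tree of depth at most $L$.*

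**Lemma 2.1** *If $G$ is $L$-addressable, then $f_{G,P,z}\in\mathcal D_L$ for all $P$ and $z$.*

**Proof** Query the cell bits. Once the cell is known, each bit $z_{G_i(y)}$ is given by a decision tree of depth at most $L$. Query these $K$ bits and output the value of $P$. ∎

Consider sequences $(G_N)$ of $(2^N,n,K)$-hypergraphs with $n\le 2^N\le n^{o(K)}$, in the following three ranges.

1. $K\le\log n$, and $G_N$ is $(n^{0.99},0.9)$-expanding.
2. $K\le\log^3 n$, and $G_N$ is $(n^{0.99},0.9)$-expanding.
3. $K\le\log^3 n$, and $G_N$ is $(2^{(\log n)^\delta},0.9)$-expanding for some constant $\delta>0$.

**Assumption E$j$** (for $j=1,2,3$) *There are predicates $(P_K)$ such that the following holds for every sequence in range $j$, every constant $c$, and all large $N$. No circuit of size $2^{cN}$ distinguishes the truth table of $f_{G_N,P_K,z}$, for uniform $z$, from a uniform string with advantage at least $1/2$.*

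E1 and E2 are pseudorandomness versions of the expander assumption studied in [Go00, AR16]. E3 demands security from a smaller radius. It is motivated by the usual heuristic that security is exponential in the radius, which here still exceeds every power of $N$.

These assumptions are not known to follow from security on random hypergraphs, and they call for some caution. Certain predicates fail on certain expanders [OST19], and an analogous conjecture for noisy parities is false [BLRS26]. Our proofs need only one good sequence of predicates, of any complexity, and need it only on the hypergraphs constructed below.

### 2.3 Learning and natural properties

A learner is given $N$ and a bound $s\ge N$ on the size of the target, and its hypotheses are arbitrary circuits. It *weakly learns in time $t(s)$* if it uses membership queries and uniform examples, halts within $t(s)$ steps, and with probability at least $2/3$ outputs a hypothesis that is correct on a fraction $1/2+1/t(s)$ or more of the inputs. An *exact* learner uses membership and equivalence queries, and with the same probability outputs a hypothesis equal to the target.

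A *natural property* is a sequence of sets $R_N$ of Boolean functions on $N$ variables that satisfies two conditions for some integer $c$. The set $R_N$ contains at least a fraction $2^{-cN}$ of all functions. Membership in it is decided from the truth table by a circuit of size $2^{cN}$. The property is *$AC^0$-natural* if these are AND/OR circuits of constant depth. It is *useful against size $s(N)$* in a class if, for infinitely many $N$, no member of $R_N$ has size at most $s(N)$ in that class.

A random function is *$r$-wise independent* if its values at any set of at most $r$ points are uniform and independent.

**Fact 1** [Br10] *For every depth $d$ there is a constant $a$ such that, for large $S$, no AND/OR circuit of depth $d$ and size $S$ distinguishes a $(\log S)^a$-wise independent string from a uniform one with advantage more than $1/10$.*

## 3 Expanders that are addressable near the square root

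In this section we prove the main theorem. It uses no assumption.

**Theorem 3.1** *For every $0<\epsilon<1/2$ there is $\delta>0$ such that, for all large $N$, some $(2^N,n,K)$-hypergraph is $(2^{N^\delta},0.9)$-expanding and $N^{1/2+\epsilon}$-addressable. Its parameters satisfy $K\le\log n$ and $n\le2^N\le n^{o(K)}$.*

We need $K$ shallow decision trees, most of which are nearly injective on any given small subset of a cell. The proof is a double induction. The outer one increases the diameter of the sets that are handled, and the inner one increases their size.

### 3.1 Sparse parities and clusters

A *random $t$-row* is a sum of $t$ independent vectors, each equal to zero with probability $1/2$ and to a uniformly chosen unit vector otherwise. Its weight is at most $t$. If $\rho$ is a random $t$-row and $x$ has weight $k$, then

$$\Pr[\rho\cdot x=0]=\frac{1+(1-k/N)^t}{2}.\tag{1}$$

**Lemma 3.1** *There is a matrix $H$ over $GF(2)$ with $\lceil12Q\ln N\rceil$ rows, each of weight at most $Q$, such that $Hx\ne0$ for every nonzero $x$ of weight at most $Q$.*

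**Proof** Take independent random $Q$-rows. For $1\le k\le Q$ we have

$$(1-k/N)^Q\le e^{-k/Q}\le1-k/(2Q).$$

By (1), a row is orthogonal to a given vector of weight $k$ with probability at most $e^{-k/(4Q)}$. So the vector lies in the kernel with probability at most $N^{-3k}$. There are at most $N^k$ such vectors, and $\sum_{k\ge1}N^{-2k}<1$. ∎

Fix this $H$. From now on a *coset* means a coset of its kernel. Distinct points of a coset are at distance more than $Q$.

**Lemma 3.2** *Let $S\subseteq\{0,1\}^N$ have at most $2^T$ points, and let $w>0$ and $0<\eta\le1$. After deleting at most $\eta|S|$ points, the rest can be partitioned into clusters of diameter at most $2wT/\eta$, with points of different clusters at distance more than $w$.*

**Proof** Pick a remaining point, and let $B_k$ be the set of remaining points within distance $kw$ of it. Take the least $k\ge0$ with $|B_{k+1}|\le(1+\eta)|B_k|$. Then $2^{\eta k}\le(1+\eta)^k\le2^T$, so $k\le T/\eta$. Set $B_k$ aside as a cluster, delete $B_{k+1}\setminus B_k$, and repeat. ∎

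### 3.2 The refinement step

Fix an integer $J\ge2/\epsilon$ and put $\delta=1/(4J(J+1))$. The parameters are

$$\lambda=\lceil N^{1/(2J)}\rceil,\qquad T=\lceil N^\delta\rceil,\qquad r=2^T,\qquad \eta=\frac1{10(6T)^J},$$

$$K=Q\lambda^2,\qquad M=3Q\lceil\log(N+1)\rceil,\qquad D_j=Q\lambda^j\quad(0\le j\le J).$$

Since $T/\eta=O(\sqrt\lambda)$, for large $N$ we have

$$2T/\eta\le\lambda,\qquad 2T\lambda M\le\eta K,\qquad Kr^3\le2^\lambda,\qquad r\ge N.\tag{2}$$

A *system of length $b$* is a tuple $\phi=(\phi_1,\ldots,\phi_K)$ of maps from $\{0,1\}^N$ to $\{0,1\}^b$. Its *depth* is the largest decision tree depth of these maps. Its *loss* on a set $S$ is

$$loss(\phi,S)=\sum_{i=1}^K\big(|S|-|\phi_i(S)|\big).$$

Equivalently, it is the least number of pairs $(i,y)$ that must be discarded so that each $\phi_i$ is injective on the points of $S$ kept for $i$.

**Definition 3** (good system) *A system is $(D,v,\beta)$-good if $loss(\phi,S)\le\beta K|S|$ for every subset $S$ of a coset with diameter at most $D$ and size at most $v$.*

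A *label* is a pair $(i,\sigma)\in[K]\times\{0,1\}^b$. Given an $h\times N$ matrix $A_{i,\sigma}$ for each label, the *refinement* of $\phi$ is the system

$$\phi'_i(y)=\big(\phi_i(y),\ A_{i,\phi_i(y)}\,y\big).$$

Refining never increases the loss, so it preserves goodness. If all rows have weight at most $t$, it increases the depth by at most $ht$.

For the next two lemmas, fix a system $\phi$ of length $b$ and integers $1\le j\le J$ and $1\le v\le r$. Put

$$w=D_{j-1}/\lambda,\qquad h=\begin{cases}4(b+\lambda^j)&\text{if }v<N,\\ 4\lambda^j&\text{if }v\ge N.\end{cases}$$

A label $(i,\sigma)$ is *bad for $S$* if $\sigma\in\phi_i(S)$ and $A_{i,\sigma}(y+y')=0$ for some $y,y'\in S$ at distance at least $w$.

**Lemma 3.3** *The matrices can be chosen with rows of weight at most $\lceil N/w\rceil$ so that every set $S$ of diameter at most $D_j$, with $v<|S|\le r$, has fewer than $M|S|$ bad labels.*

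**Proof** Let all rows of all matrices be independent random $\lceil N/w\rceil$-rows. By (1), a row is orthogonal to a given vector of weight at least $w$ with probability at most $(1+1/e)/2<2^{-1/2}$.

Say that a matrix *fails on $S$* if it identifies two points of $S$ at distance at least $w$. For fixed $S$ the matrices fail independently, each with probability at most $p=r^22^{-h/2}$. Among $F$ given matrices, the probability that at least $k$ fail is at most $(Fp)^k$. Fix a size $u$ with $v<u\le r$.

Suppose first that $v<N$. Here we count failures among all $F=K2^b$ matrices. This count does not change when $S$ is translated. So it suffices to consider sets containing zero, and there are at most $(N+1)^{D_ju}$ of them. By (2),

$$Fp\le2^{b+\lambda}\,2^{-2b-2\lambda^j}\le2^{-\lambda^j}.$$

Suppose next that $v\ge N$. Here we consider all sets of size $u$ and diameter at most $D_j$. Since $u>N$, there are at most $2^N(N+1)^{D_ju}\le(N+1)^{2D_ju}$ of them. For each set we count failures only among the $F\le Kr$ labels with $\sigma\in\phi_i(S)$. These labels do not depend on the new matrices. Again

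$$Fp\le Kr^3\,2^{-2\lambda^j}\le2^{-\lambda^j}.$$

In both cases, the probability that some set of size $u$ has at least $Mu$ bad labels is at most

$$(N+1)^{2D_ju}\,2^{-\lambda^jMu}\le(N+1)^{-D_ju}.$$

The sum over $u$ is less than one. ∎

**Lemma 3.4** *Suppose that $\phi$ is both $(D_{j-1},r,\alpha)$-good and $(D_j,v,\beta)$-good. Then its refinement $\phi'$ by the matrices of Lemma 3.3 is $(D_j,\min(\lambda v,r),\beta')$-good, where*

$$\beta'=(1+1/T)\beta+\alpha+2\eta.$$

**Proof** Let $S$ be a subset of a coset with diameter at most $D_j$ and size $u\le\min(\lambda v,r)$. If $u\le v$ there is nothing to prove, so assume $u>v$.

For each $i$, the fibers of $\phi_i$ partition $S$ into *classes*. Call a class *large* if it has more than $2T\lambda$ points, and *small* otherwise. Apply Lemma 3.2 to $S$. By (2), the clusters have diameter at most $\lambda w=D_{j-1}$. We discard pairs $(i,y)$ for four reasons.

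1. Discard $(i,y)$ for all $i$ if $y$ was deleted in Lemma 3.2. This costs at most $\eta Ku$ pairs.

2. In each cluster, discard as few pairs as possible so that every $\phi_i$ becomes injective on that cluster. Since $\phi$ is $(D_{j-1},r,\alpha)$-good, this costs at most $\alpha Ku$ pairs in total.

3. Discard $(i,y)$ if the class of $y$ is small and the label $(i,\phi_i(y))$ is bad for $S$. A label corresponds to one class, so this costs at most $2T\lambda\cdot Mu\le\eta Ku$ pairs.

4. Discard $(i,y)$ if the class of $y$ is large.

To bound the last cost, let $S'$ be a uniformly random $v$-element subset of $S$. A large class $C$ satisfies $\mathbf E|C\cap S'|=|C|v/u\ge2T$. Summing over all $i$ and all large classes of $\phi_i$, we get

$$\beta Kv\ \ge\ \mathbf E[loss(\phi,S')]\ \ge\ \sum_C\Big(\frac{|C|v}u-1\Big)\ \ge\ \Big(1-\frac1{2T}\Big)\frac vu\sum_C|C|.$$

Hence $\sum_C|C|\le(1+1/T)\beta Ku$. Altogether at most $\beta'Ku$ pairs are discarded.

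Now suppose that distinct points $y,y'$ are both kept for $i$ and that $\phi'_i(y)=\phi'_i(y')$. They have a common value $\sigma$ under $\phi_i$, and $A_{i,\sigma}(y+y')=0$. By items 3 and 4 the label $(i,\sigma)$ is not bad, so their distance is less than $w$. By item 1 they then lie in the same cluster. This contradicts item 2. Therefore $loss(\phi',S)\le\beta'Ku$. ∎

### 3.3 Proof of Theorem 3.1

Start with the system of length zero. It is $(D_0,r,0)$-good, because a subset of a coset with diameter at most $Q$ has at most one point.

We run phases $j=1,\ldots,J$. Phase $j$ applies Lemma 3.4 with $v=\min(\lambda^t,r)$ for $t=0,1,\ldots,T-1$. We bound the loss, the length and the depth in turn.

*Loss.* We claim that after phase $j$ the system is $(D_j,r,\alpha_j)$-good, where $\alpha_j=\eta(6T)^j$. This holds for $j=0$. Every system is $(D_j,1,0)$-good, so phase $j$ can start with $\beta=0$. The $(D_{j-1},r,\alpha_{j-1})$-goodness persists throughout the phase. Since $\lambda^T\ge r$, the phase ends with a $(D_j,r,\beta)$-good system, where

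$$\beta=(\alpha_{j-1}+2\eta)\sum_{t<T}(1+1/T)^t\le3\alpha_{j-1}\cdot2T=\alpha_j.$$

This proves the claim. As $D_J\ge N$ and $\alpha_J=1/10$, the final system satisfies

$$\sum_i|\phi_i(S)|\ge0.9K|S|\tag{3}$$

for every subset $S$ of a coset with $|S|\le r$.

*Length.* We claim that phase $j$ starts with $b\le\lambda^j$. This holds for $j=1$. Only the first $2J$ steps of a phase can have $v<N$, and each such step multiplies $b+\lambda^j$ by five. Thus every step of phase $j$ has $h\le C_0\lambda^j$, where $C_0=8\cdot5^{2J}$. The phase ends with

$$b\le(1+C_0T)\lambda^j\le\lambda^{j+1}.$$

*Depth.* Put $L=Q\lambda^3$. In phase $j$ we have $N/w\le Q\lambda^{2-j}$, and also $\lambda^j\le2^JQ$. So one step adds at most

$$C_0\lambda^j\,(Q\lambda^{2-j}+1)\le2C_0Q\lambda^2$$

to the depth. There are $JT$ steps, so the final depth is at most $L$. The final length is at most $\lambda^{J+1}\le L$.

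Now take the vertex set $[K]\times\{0,1\}^L\times\{0,1\}^L$, pad strings with zeros, and define

$$G_i(y)=(i,\ Hy,\ \phi_i(y)).$$

Edges from different cosets are disjoint, so (3) shows that $G$ is $(r,0.9)$-expanding.

Take the bits of $Hy$ as cell bits. Each depends on at most $Q$ variables, and there are at most $L-K$ of them. Hence $G$ is $L$-addressable, and

$$L=O(N^{1/2+3/(2J)})\le N^{1/2+\epsilon}.$$

Finally, $n=K4^L$ gives $K\le\log n\le N$ and $K\log n\ge N\lambda^5$. ∎

## 4 Expanders with polynomial radius

In this section we raise the radius to $n^{0.99}$, at the price of a larger addressing bound. This is the construction used with E1 and E2.

**Theorem 4.1** *Let $N$ be large and $N^{1/5}\le d\le N^{1/3}$. Put $K=\lceil d^2\log^3N\rceil$ and $n=K\,2^{\lceil N/d^2\rceil}$. There is a $(2^N,n,K)$-hypergraph that is $(n^{0.99},0.9)$-expanding and $O((N/d)\log^3N)$-addressable.*

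Put $\ell=\lceil N/d\rceil$ and $q=\lceil3d\ln N\rceil$. We first choose projections that separate pairs of points. We then show that there are few minimal sets on which they fail to expand, and destroy all of these with additional cell bits.

**Lemma 4.1** *There are projections $\pi_1,\ldots,\pi_K$, each onto at most $\ell$ coordinates, such that two distinct points of a coset agree on fewer than $q$ of them.*

**Proof** Choose $\ell$ coordinates for each projection, independently and uniformly. The probability that some $q$ projections all avoid some set of $Q$ coordinates is at most $K^qN^Qe^{-Qq/d}$.

Since $Q/d\ge N^{1/6}$, we have $q\ln K\le Qq/(2d)$. Also $Q\ln N\le Qq/(3d)$. So the probability is less than one. Distinct points of a coset differ in more than $Q$ coordinates, and the lemma follows. ∎

Write $\Gamma(S)=\sum_i|\pi_i(S)|$. A subset $S$ of a coset is *deficient* if $\Gamma(S)<0.95K|S|$. It is *critical* if it is deficient, has at most $n$ points, and has no deficient proper subset.

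**Lemma 4.2** *A critical set $S$ of size $u$ satisfies $\Gamma(S)-K\ge Ku/2$. The number of critical sets of size $u$ is $2^{O(u(N/d)\log N)}$.*

**Proof** Let $y\in S$. Minimality gives $\Gamma(S)-\Gamma(S\setminus\{y\})<0.95K$. So for more than $K/20$ indices $i$, some other point of $S$ agrees with $y$ under $\pi_i$. For each such index choose one such point as the *partner* of $y$.

By Lemma 4.1, any one point is the partner of $y$ for fewer than $q$ indices. Thus $u>K/(20q)\ge5$, and

$$\Gamma(S)-K\ge0.95K(u-1)-K\ge Ku/2.$$

For the count, put each point of $S$ into a set $R$ independently with probability $1/d$. Let $X_y$ be the number of indices for which the partner of $y$ lies in $R$. Then $X_y/q$ is a sum of independent variables with values in $[0,1]$, and its mean is at least $K/(20dq)=\Omega(\log^2N)$. By the Chernoff bound, $\Pr[X_y<q]\le1/d$. Hence for some choice of $R$ the set

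$$B=R\cup\{y\in S:X_y<q\}$$

has at most $2u/d$ points.

The set $B$ is nonempty, so it determines the coset. By Lemma 4.1, each point of $S\setminus B$ is then determined by $q$ indices together with its partners in $B$ at these indices. So the number of critical sets of size $u$ is at most

$$u\cdot2^{2uN/d}\cdot(Kn)^{qu}.$$

Since $\log(Kn)=O(N/d^2)$, the bound follows. ∎

**Proof of Theorem 4.1** Let $k=\lceil N/d^3\rceil$, and choose independent random functions $g_i$ from the range of $\pi_i$ to $\{0,1\}^k$. Define

$$cell(y)=\big(Hy,\ g_1(\pi_1(y)),\ldots,g_K(\pi_K(y))\big).$$

A critical set $S$ of size $u$ lies in a single cell with probability

$$2^{-k(\Gamma(S)-K)}\le2^{-u(N/d)(\log^3N)/2}.$$

By Lemma 4.2 and a union bound, the $g_i$ can be fixed so that no cell contains a critical set. Then no cell contains a deficient set of size at most $n$. Therefore the hypergraph whose edge $y$ has the vertices $(i,cell(y),\pi_i(y))$, for $i\in[K]$, is $(n,0.95)$-expanding.

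There are $O((N/d)\log^3N)$ cell bits, each depending on at most $\ell$ variables, and $K=O((N/d)\log^3N)$. This gives the addressing bound.

It remains to reduce the number of vertices to $n$. Send each vertex with first entry $i$ to an independent uniform element of $\{i\}\times[n/K]$. This preserves addressability.

Fix $u\le n^{0.99}$ edges and reveal the images of their vertices one at a time. Each image repeats an earlier one with conditional probability at most $uK/n\le n^{-1/200}$. So the probability of at least $Ku/20$ repeats is at most

$$2^{Ku}\,n^{-Ku/4000}\le2^{-2Nu},$$

where we used $K\log n\ge N\log^3N$. There are at most $2^{Nu}$ sets of $u$ edges. A union bound gives a map under which every such set still covers at least $0.9Ku$ vertices. ∎

## 5 Depth three circuits and narrow branching programs

In this section we simulate two-level decision trees in the four classes. The branching programs use the standard conjugation technique for solvable groups [B89, BST90].

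**Theorem 5.1** *Every $f\in\mathcal D_L$ has size $2^{O(L)}$ in each of the four classes. The AND/OR circuit may have either gate at the top.*

**Proof** Call a function a *test* if it has an ordinary decision tree of depth at most $L$. The accepting paths of the outer tree express $f$ as a sum of at most $2^L$ products, each of at most $L$ tests. At most one product is nonzero on any input.

*AND/OR circuits.* A test has a CNF with at most $2^L$ clauses of width at most $L$. This gives an OR-AND-OR circuit of size $2^{O(L)}$. Applying the same argument to $\neg f$ gives an AND-OR-AND circuit for $f$.

*A normal form.* A *short sum* is a function into $Z_3$ of the form $\sum_ka_k(-1)^{\chi_k(y)}$, with $2^{O(L)}$ terms, where each $\chi_k$ is a parity of $O(L)$ variables. A literal equals $(1\pm(-1)^{y_i})/2$, and 2 is invertible modulo 3. So every test is a short sum.

Let $\omega$ generate the multiplicative group of $GF(4)$. For $g\in\{0,1\}$ we have $g=\omega(1+\omega^g)$ in $GF(4)$. Substituting this for every test and expanding the products gives

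$$f(y)=\sum_jc_j\,\omega^{u_j(y)}.\tag{4}$$

Here there are at most $4^L$ terms, each $c_j$ is nonzero, and each $u_j$ is a short sum.

*$S_4$-PBPs.* Let the states be the elements of $GF(4)$. Squaring is an involution. So for a parity $\chi$, one instruction per variable of $\chi$ squares the state exactly when $\chi(y)=1$. Doing this before and after a multiplication by $\omega^a$ multiplies the state by $\omega^{a(-1)^{\chi(y)}}$. By concatenation we can multiply the state by $\omega^{u(y)}$ for any short sum $u$.

Now multiply by $\omega^{-u_j(y)}$, add $c_j$, and multiply by $\omega^{u_j(y)}$. The net effect is to add $c_j\omega^{u_j(y)}$. By (4), doing so for all $j$ takes state 0 to state $f(y)$. Every map used is a permutation.

*Modular circuits.* Choose a $GF(2)$-linear map $\tau:GF(4)\to GF(2)$ with $\tau(1)=1$. By (4), $f$ is the parity of the bits $e_j=\tau(c_j\omega^{u_j})$. The kernel of $\tau$ has exactly one nonzero element. So there is a residue $a_j$ such that $e_j=1$ exactly when $u_j\ne a_j$. Since $(-1)^\chi\equiv1+\chi\pmod3$, the bit $e_j$ is a $mod_3$ gate over parities.

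*Width three programs.* Let the states be the elements of $Z_3$. Negating the state when $\chi(y)=1$, before and after adding $a$, adds $a(-1)^{\chi(y)}$. So we can add any short sum to the state. In particular, $e_j=(u_j-a_j)^2$ is a short sum.

Add $-e_j$, and then apply the map $0\mapsto0$, $1\mapsto1$, $2\mapsto1$. On the states 0 and 1 the combined effect is the identity if $e_j=0$, and the exchange if $e_j=1$. Starting at 0 and doing this for all $j$, we end in state $f(y)$. ∎

## 6 Natural proofs and learning

In this section we derive the results listed in the introduction, beginning with the unconditional ones.

**Theorem 6.1** *For every $\epsilon>0$ there is $\delta>0$ such that, for all large $N$, there is a $2^{N^\delta}$-wise independent random function on $N$ variables that always has size at most $2^{N^{1/2+\epsilon}}$ in each of the four classes.*

**Proof** We may assume $\epsilon<1/2$. Take $G$ from Theorem 3.1 with $\epsilon/2$ in place of $\epsilon$. Let $P$ be parity and let $z$ be uniform. By Lemma 2.1 the function $f_{G,P,z}$ lies in $\mathcal D_L$ with $L=N^{1/2+\epsilon/2}$, and Theorem 5.1 gives the size bound.

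Any $u$ edges, with $1\le u\le2^{N^\delta}$, cover more than $Ku/2$ vertices. So some vertex lies in exactly one of them, and the sum of the corresponding linear forms in $z$ is nonzero. Thus the values at any set of at most $2^{N^\delta}$ points are linearly independent forms in $z$. Hence they are uniform and independent. ∎

The next lemma turns a natural property into a distinguisher whose advantage is close to one.

**Lemma 6.1** *Let $0<\theta'<\theta$. Suppose that a natural property is useful against size $2^{N^\theta}$ in one of the four classes. Then for infinitely many $N'$ some circuit of size $2^{O(N')}$ accepts a fraction $1-o(1)$ of the truth tables on $N'$ variables and rejects all those in $\mathcal D_L$, where $L=(N')^{\theta'}$. If the property is $AC^0$-natural, this circuit has constant depth.*

**Proof** Let $c$ be the constant of the property, let $N$ be a large length at which it is useful, and put $N'=(c+2)N$. Fix the first $(c+1)N$ variables in all possible ways, and accept if one of the resulting subfunctions is in $R_N$.

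A uniform function is rejected with probability at most $(1-2^{-cN})^{2^{(c+1)N}}=o(1)$. Every subfunction of a member of $\mathcal D_L$ has size $2^{O(L)}\le2^{N^\theta}$ by Theorem 5.1, and so is not in $R_N$. ∎

**Corollary 6.1** *For every $\epsilon>0$, no $AC^0$-natural property is useful against size $2^{N^{1/2+\epsilon}}$ in any of the four classes.*

**Proof** We may assume $\epsilon<1/2$. Given such a property, apply Lemma 6.1 with $\theta'=1/2+\epsilon/2$. For infinitely many $N$, it gives a constant depth circuit of size $2^{O(N)}$ that distinguishes the function in the proof of Theorem 6.1 from a uniform one with advantage $1-o(1)$. Since $2^{N^\delta}$ exceeds every power of $N$, this contradicts Fact 1. ∎

We turn to the conditional results. Put $\theta_1=3/4$, $\theta_2=2/3$ and $\theta_3=1/2$.

**Theorem 6.2** *Assume E$j$, where $j\in\{1,2,3\}$. The following hold for every $0<\epsilon<1$ and each of the four classes.*

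1. *No natural property is useful against size $2^{N^{\theta_j+\epsilon}}$.*
2. *Targets of size $s$ cannot be weakly learned with membership queries under the uniform distribution in time $t(s)=2^{(\log s)^{1/\theta_j-\epsilon}}$. Nor can they be exactly learned with membership and equivalence queries in that time.*

**Proof** For every $\theta'>\theta_j$ there is a sequence of hypergraphs in range $j$ that are $N^{\theta'}$-addressable for large $N$.

- For $j=3$, use Theorem 3.1.
- For $j=2$, use Theorem 4.1 with $d=N^{1/3}$. Then $K\le N\le\log^3n$, and the addressing bound is $O(N^{2/3}\log^3N)$.
- For $j=1$, use Theorem 4.1 with $d=N^{1/4}/\log N$. Then $K=\lceil\sqrt N\log N\rceil\le\log n$, and the addressing bound is $O(N^{3/4}\log^4N)$.

In the last two cases $n\le2^N\le n^{o(K)}$, because $\log n\le N$ and $K\log n\ge N\log^3N$. By Lemma 2.1, all outputs of the generator lie in $\mathcal D_{N^{\theta'}}$. Taking $\theta'=\theta_j+\epsilon/2$, we obtain part 1 from Lemma 6.1 and E$j$.

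For part 2, choose $\theta_j<\theta'<\theta$ with $\theta(1/\theta_j-\epsilon)<1$, and put $s=\lfloor2^{N^\theta}\rfloor$. For large $N$, every output of the generator has size at most $s$ by Theorem 5.1, and $t=t(s)\le2^{N/4}$.

Suppose that a learner of either kind exists. Given a truth table, run the learner for $t$ steps. Use the table to supply examples and to answer all queries, handling equivalence queries by exhaustive comparison. Accept if the learner outputs a hypothesis that agrees with the table on a fraction at least $1/2+1/t$ of the inputs. This takes time $2^{O(N)}$.

Every output of the generator is accepted with probability at least $2/3$. On the other hand, at most $2^{t+1}$ hypotheses can be written in $t$ steps. By Hoeffding's inequality, a uniform table is accepted with probability at most

$$2^{t+1}\exp(-2\cdot2^N/t^2)=o(1).$$

Fixing the random bits of the simulation gives a circuit of size $2^{O(N)}$ with advantage more than $1/2$. This contradicts E$j$. ∎

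For depth three AND/OR circuits the constant $1/2$ cannot be lowered. Such a circuit of size $s$ has average sensitivity $O(\log^2s)$ [Bo97], while a pairwise independent function has expected average sensitivity $N/2$. So the family in Theorem 6.1 must contain functions of size $2^{\Omega(\sqrt N)}$. Similarly, under E3, Theorem 6.2 and the algorithm of [T17, KM93] show that the best exponent $a$ for learning these circuits to constant error in time $2^{(\log s)^{a+o(1)}}$ is exactly 2. We claim no optimality for the other three classes.

Two questions remain open. The first is whether the factor $N^\epsilon$ can be removed from Corollary 6.1. The second is whether the exponent $1/2$ in Theorem 6.2 follows from E2, or from the security of Goldreich's generator on random hypergraphs.
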